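# Fundamental Limits of Generating One Clean Sample from a Noisy High-dimensional Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ uniform points of an unknown simplex in $\mathbb R^K$ are observed through additive Gaussian noise. We ask for much less than an estimate of the simplex. The algorithm only has to output one point whose distribution, averaged over the data, is within total variation (TV) distance $\varepsilon$ of the clean distribution. For signal-to-noise ratio $\mathrm{SNR}\ge1$, we prove that the error is at least of order
$$\min\Big\{1,\ K/\mathrm{SNR},\ \sqrt{K^3/(n\cdot\mathrm{SNR})}\Big\}$$
in a small neighborhood of every simplex, and that this order is attained for well-shaped simplices. The sample complexity therefore jumps at $\mathrm{SNR}\asymp K/\varepsilon$. Above this level, one observation suffices. Below it, the cost is $\Theta(K^3/(\mathrm{SNR}\cdot\varepsilon^2))$, the same as for learning the whole simplex. At $\mathrm{SNR}\asymp\sqrt K$, every algorithm with $o(K^{5/2})$ observations has error tending to $1$. Hence the $\widetilde O(K^2/\varepsilon^2)$ TV guarantee stated by Saberi et al. (2025) cannot hold. The results apply to large $K$ and errors $\varepsilon\ge e^{-c\sqrt K}$.

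**Keywords:** Sample Complexity, Noisy Simplices, Sampling versus Learning, Minimax Lower Bounds, Phase Transition

## 1 Introduction

In spectral unmixing and tissue deconvolution, an observation is a random mixture of unknown sources, measured with error. A basic model is
$$y_j=x_j+\sigma g_j,\qquad j=1,\dots,n, \tag{1}$$
where the $x_j$ are uniform on an unknown simplex $S\subset\mathbb R^K$, the $g_j$ are standard Gaussian, and all are independent. Saberi et al. (2025) study how many observations are needed to estimate $S$ in TV distance.

A generative model does not need an estimate of $S$. It needs to produce points that are distributed like the $x_j$, and the least one can ask for is a single such point. Without noise this is trivial, since $y_1$ will do. With noise, one might still expect a large saving over learning. Only one point has to be right, and estimation errors may cancel when we average over the data.

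We show that this saving disappears as soon as the raw observation $y_1$ stops being good enough.

**Our Results.** Write $s=1/\mathrm{SNR}\le1$. For well-shaped simplices, the minimax error in generating one clean point is
$$\Theta\Big(\min\big\{1,\ Ks,\ \sqrt{K^3s/n}\big\}\Big).$$
This has three consequences.

- Until $n$ is of order $K/s$, no algorithm improves on returning $y_1$ by more than a constant factor.
- Changing $s$ by a constant factor around $\varepsilon/K$ raises the sample complexity from $1$ to order $K^2/\varepsilon$. For all larger $s\le1$, sampling and learning both cost $\Theta(K^3s/\varepsilon^2)$.
- The passage from noisy to clean distributions must lose a power of $K$ at $\mathrm{SNR}\asymp\sqrt K$, even if only one clean point is wanted.

The main contribution is the lower bound (Theorem 5). It is local, needs no shape assumption, and holds when $\sigma$ is known. The upper bound (Theorem 1) shows that it is sharp.

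### 1.1 Related Work

We separate work on learning simplices from work on sampling without learning.

Anderson et al. (2013) learn a noiseless simplex in polynomial time from third moments. Najafi et al. (2021) show that $\widetilde O(K^2/\varepsilon)$ noiseless points suffice. For model (1), Saberi et al. (2023, 2025) state an upper bound of $\widetilde O(K^2/\varepsilon^2)e^{O(K/\mathrm{SNR}^2)}$. The later paper gives the lower bound $\Omega(K^3\sigma^2/\varepsilon^2+K/\varepsilon)$ at the standard simplex, where $s\asymp K\sigma$. Its noise term is thus $Ks^2/\varepsilon^2$, which is smaller than ours by a factor $K^2/s$. Li et al. (2026) give two-point lower bounds of order $\sigma/\sqrt n$, up to a geometric factor. These lower bounds concern estimation and do not apply to a sampler.

Sampling can be much cheaper than learning. Axelrod et al. (2020) show this for enlarging a Gaussian or discrete data set. Under differential privacy, Raskhodnikova et al. (2021) find regimes of both kinds: in some, one output is cheaper than learning, and in others it is not. Bora et al. (2018) and Daras et al. (2025) study generative models trained on corrupted data. We know of no earlier bound for sampling in model (1).

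Several of our tools are borrowed. The lower bound shifts a configuration in two opposite directions so that first-order terms cancel. This device comes from Mermin–Wagner arguments in statistical mechanics (Pfister, 1981; Richthammer, 2007; Miłoś and Peled, 2015). The fact that a jump smoothed at scale $s$ carries Fisher information of order $1/s$ is familiar from location estimation (Gupta et al., 2022). The upper bound starts from third moments, as in Anderson et al. (2013), and uses exponential reweighting, which is related to Fourier PCA (Goyal et al., 2014).

Section 2 defines the problem. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries and Summary of Method

Put $N=K+1$. Let $P_S$ be the uniform distribution on $S$ and $\mathrm{Cov}(S)$ its covariance. Let $L_{\max}(S)$ be the diameter of $S$ and $A_{\max}(S)$ its largest facet area. Following Saberi et al. (2025), set $\mathrm{SNR}(S)=L_{\max}(S)/(K\sigma)$, and call $S$ *$(\underline\theta,\bar\theta)$-isoperimetric* if
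$$A_{\max}\le\bar\theta\,\mathrm{Vol}^{(K-1)/K},\qquad L_{\max}\le\underline\theta K\,\mathrm{Vol}^{1/K}.$$
The letters $c,C$ denote positive constants that may change from line to line.

We use two standard descriptions of a simplex.

*Polar form.* If $p$ is a vertex, a uniform point of $S$ is $p+r(F-p)$. Here $r^K$ is uniform on $[0,1]$, and $F$ is independent of $r$ and uniform on the opposite facet. We call $F$ the *foot* of the point.

*Whitened form.* Let $\mu$ be the centroid and $\tilde x=\mathrm{Cov}(S)^{-1/2}(x-\mu)$. In these coordinates $S$ is regular, with vertices $\sqrt{K(K+2)}\,\nu_i$, where
$$|\nu_i|=1,\qquad \langle\nu_i,\nu_j\rangle=-1/K\ \ (i\neq j),\qquad \textstyle\sum_i\nu_i\nu_i^{\top}=(N/K)I.$$
With $t_0=\sqrt{1+2/K}$, the affine function $T_i(x)=\langle\nu_i,\tilde x\rangle+t_0$ vanishes on facet $i$. In polar form, $T_i=Nt_0(1-r)$. Its density under $P_S$ is decreasing and at most $1$.

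**Fact A** (Adamczak et al., 2011). *Let $U_1,\dots,U_m$ be i.i.d. centered log-concave vectors in $\mathbb R^d$ with covariance $\Gamma$, and let $m\ge d$. With probability at least $1-3e^{-c\sqrt d}$, for all $v$,*
$$\Big|\tfrac1m\textstyle\sum_j\langle v,U_j\rangle^2-v^\top\Gamma v\Big|\le C\sqrt{d/m}\;v^\top\Gamma v .$$

**Fact B.** *Let $U\in\mathbb R^d$ with $d\le N$, let $k\in\{1,2,3\}$, and suppose $\mathbb E\langle e,U\rangle^{2k}\le b^2$ for all unit $e$. From $m\ge CK$ copies of $U$, and without knowing $b$, one can estimate $\mathbb E\,U^{\otimes k}$ within $Cb\sqrt{K/m}$ in operator norm, with probability at least $1-e^{-K}$.*

Fact B is the usual net argument (see Lugosi and Mendelson, 2019). Apply median-of-means with $O(K)$ blocks in each direction of a $1/20$-net, and return the symmetric tensor that fits these estimates best.

### 2.1 Formal Problem Definition

A *sampler* is a randomized map from $(y_1,\dots,y_n)$ to a point $Z\in\mathbb R^K$. Its error at $S$ is $\mathrm{TV}(\mathrm{Law}(Z),P_S)$, where the law includes the randomness of the data.

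A *learner* outputs a distribution $\widehat P$, and its error is $\mathbb E\,\mathrm{TV}(\widehat P,P_S)$. Drawing $Z$ from $\widehat P$ gives a sampler whose error is no larger. Both kinds of algorithm know $\sigma$.

For $s\in(0,1]$ and $\kappa\ge4$, let $\mathbb S(s,\kappa)$ consist of the simplices such that

- **(a)** every altitude is at least $Kσ/(\kappa s)$;
- **(b)** $\sigma^2I\preceq\kappa^2\,\mathrm{Cov}(S)$.

These are the well-shaped simplices of the introduction. Appendix A.1 checks that the class contains two natural families:

- all simplices with $\mathrm{SNR}\ge1/s$ whose covariance has condition number at most $\kappa^2/4$;
- all isoperimetric simplices with $\mathrm{SNR}\ge1/s\ge\sqrt K$, provided $\kappa\ge2\underline\theta\bar\theta$.

### 2.2 Summary of Our Method

**Error Upper Bound.** Third moments locate each facet to constant accuracy. We then reweight the data toward the estimated facet. The displacement of the reweighted mean reveals the error in the facet's orientation. Iterating gives accuracy $\sqrt{Ks/n}+K/n$ per facet.

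**Error Lower Bound.** The usual testing arguments do not apply, because the output of a good sampler need not identify the simplex. Instead we let the alternatives depend on the output.

Suppose $Z$ lands just inside a facet. Tilt that facet, in a direction determined by $Z$, so that $Z$ falls just outside. Also tilt it by the same amount the other way. Keep all observations fixed, and move only the latent points near the facet. The product of the two new likelihoods is then at least half the square of the old one. A sampler that comes close to the boundary, as a clean sample must, therefore also crosses it.

## 3 Statistical Sampling from Noisy Simplices

In this section, constants may depend on $\kappa$.

**Theorem 1 (Achievability).** *There are constants $c,C,K_0$ such that the following hold on $\mathbb S(s,\kappa)$ for $K\ge K_0$.*

1. *The sampler $Z=y_1$ has error at most $2\kappa Ns$.*
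2. *If $e^{-c\sqrt K}\le\varepsilon\le1$ and $n\ge C(K^2/\varepsilon+K^3s/\varepsilon^2)$, then some learner returns the uniform distribution on a simplex and has error at most $\varepsilon$.*

The learner has three stages, whose guarantees are proved in Appendix A.

### 3.1 Locating the Facets

Apply Fact A to differences of $O(K)$ observations. With probability at least $1-3e^{-c\sqrt K}$, this gives linear coordinates in which $I/4\preceq\mathrm{Cov}(y)\preceq I$. We work in these coordinates from now on.

The noise has a known covariance $\Sigma\preceq I$. By (b), $S$ is *round*, meaning that $\Gamma=\mathrm{Cov}(S)$ satisfies $I/(4+4\kappa^2)\preceq\Gamma\preceq I$.

Gaussian noise changes neither the mean nor the third central moments, and it adds $\Sigma$ to the covariance. Since $y$ is log-concave, Fact B applies. From $n/4$ observations we obtain estimates $\hat\mu$ and $\widehat\Gamma$, and an estimate of the third central moments, all with error at most $\eta=O(\sqrt{K/n})$. The estimate $\hat\mu$ is computed first and is used to center the rest.

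Call $\theta\in\mathbb R^K$ *$d$-accurate for facet $i$* if $\theta^\top\widehat\Gamma\theta=1$ and
$$\Gamma^{1/2}\theta=\alpha\nu_i+a,\qquad \alpha>0,\quad a\perp\nu_i,\quad |a|\le d .$$
In that case $|\alpha-1|=O(\eta+d^2)$.

**Lemma 2 (Initial directions).** *If $\eta$ and $1/K$ are small enough, the moment estimates determine one $O(\sqrt{\eta+1/K})$-accurate vector for each facet.*

### 3.2 Refinement by Reweighting

For an affine function $f$, put $\|f\|_*=|f(\hat\mu)|+|\nabla f|$.

**Lemma 3 (One refinement step).** *There is $c_0>0$ with the following property. Let $\theta$ be $d$-accurate for facet $i$. Suppose that $s/2\le w\le1/2$, $d\le c_0w$, $\eta\le c_0$ and $m\ge K/(c_0w)$. From $m$ fresh observations, with probability at least $1-e^{-K}$, one can compute*

1. *a vector that is $O\big(d^2/w+w\eta+\sqrt{Kw/m}\big)$-accurate for facet $i$;*
2. *a number $\hat\beta$ with $\|\langle\theta,\cdot\rangle-\hat\beta-\alpha T_i\|_*=O\big(d+w\eta+\sqrt{Kw/m}\big)$.*

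### 3.3 From Facets to Total Variation

**Lemma 4.** *Let $S$ and $S'$ be round simplices with centroids within distance $1$ of $\hat\mu$. Suppose that $\|\alpha_iT_i-\alpha_i'T_i'\|_*\le\delta$ for every $i$, with $\alpha_i,\alpha_i'\in[1/2,2]$. Then $\mathrm{TV}(P_S,P_{S'})=O(K\delta)$.*

## 4 Non-asymptotic Impossibility Results

Fix any simplex $S_0$. Choose affine coordinates in $\mathbb H=\{x\in\mathbb R^N:\sum_ix_i=0\}$ such that $S_0=\{x\in\mathbb H:1+x_i\ge0\text{ for all }i\}$. For a linear map $A:\mathbb H\to\mathbb R^N$ with rows $a_i\in\mathbb H$, put
$$\ell_i(x)=1+x_i+\langle a_i,x\rangle,\qquad S_A=\{x\in\mathbb H:\ell_i(x)\ge0\text{ for all }i\}.$$
Define the neighborhood
$$\mathcal N(S_0)=\big\{S_A:\ \|A\|_{\rm op}\le 1/(100\sqrt N)\big\}.$$
Its members are simplices whose covariance is within a factor $2$ of $\mathrm{Cov}(S_0)$ (Lemma 9).

**Theorem 5 (Local lower bound for one sample).** *There are absolute constants $c,C,K_0$ such that the following holds for $K\ge K_0$. Let $S_0$ be any simplex with $s=1/\mathrm{SNR}(S_0)\le1$, and suppose that*
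$$\rho:=\min\big\{Ks,\ \sqrt{K^3s/n}\big\}\ \ge\ e^{-c\sqrt K}.$$
*Then the worst-case error of every sampler over $\mathcal N(S_0)$ is at least*
$$\max\Big\{c\min\{\rho,1\},\ \ 1-\frac{C}{\min\{\rho,\sqrt K\}^{1/2}}\Big\}.$$

The proof rests on one inequality. Let the rows of $A$ be independent centered Gaussians in $\mathbb H$ with covariance $\tau^2I$, where $\tau=1/(400N)$, conditioned on $\|A\|_{\rm op}\le1/(100\sqrt N)$. Draw the data from $S_A$ and run the sampler. Let $Q_h=\#\{i:\ell_i(Z)<h\}$.

**Proposition 6 (Approaching the boundary forces crossing it).** *There are absolute constants $c_*,c_1,K_0$ such that the following holds for $K\ge K_0$ and $K/s\le n\le2K^3e^{2c_*\sqrt K}$. There is an event $\mathcal G$ of probability at least $1-e^{-4c_*\sqrt K}$ such that, for every sampler, every $B\ge1$ and every*
$$0<h\le h_0:=c_1\min\big\{\sqrt{Ks/n},\ K^{-1/2}\big\},$$
*we have*
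$$\Big(\mathbb E\big[Q_h\,\mathbf 1\{\mathcal G,\ Z\in S_A,\ |Z|^2\ge N/2,\ Q_{2h}\le B\}\big]\Big)^2\le 2B\;\mathbb P(Z\notin S_A)\;\mathbb P(Q_{2h}\ge1). \tag{2}$$

Both results are proved in Appendix B. Combining the upper and lower bounds gives the sharp rates.

**Corollary 7 (The jump in sample complexity).** *Let $K$ be large, and let constants depend on $\kappa$. The minimax sampling error over $\mathbb S(s,\kappa)$ is $\Theta(\min\{1,\rho\})$ whenever $\rho\ge e^{-c\sqrt K}$. Moreover, for $e^{-c\sqrt K}\le\varepsilon\le c$:*

1. *if $s\le c\varepsilon/K$, one observation suffices to sample with error $\varepsilon$;*
2. *if $s\ge C\varepsilon/K$, sampling and learning with error $\varepsilon$ both require $\Theta(K^3s/\varepsilon^2)$ observations.*

*The same statements hold for the isoperimetric simplices with $\mathrm{SNR}\ge1/s\ge\sqrt K$, when $\underline\theta$ and $\bar\theta$ are sufficiently large constants.*

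**Corollary 8 (Failure at $\mathrm{SNR}\asymp\sqrt K$).** *Fix $a\in[0,1)$ and let $n=o(K^{3-a})$. Consider the simplices with $\mathrm{SNR}\asymp K^a$ whose isoperimetric parameters are at most a suitable absolute constant. On this class, the worst-case error of every sampler, and hence of every learner, tends to $1$ as $K\to\infty$.*

Take $a=1/2$ and fix $\varepsilon<1$. The bound $\widetilde O(K^2/\varepsilon^2)e^{O(K/\mathrm{SNR}^2)}$ of Saberi et al. (2025) then promises TV error $\varepsilon$, with high probability, from $\widetilde O(K^2)$ observations. Corollary 8 shows that the worst-case success probability tends to $0$. So the TV form of that bound is false unless its hidden constant grows polynomially in $K$. Their bound for estimating the *noisy* density is not affected.

## 5 Conclusions

For $\mathrm{SNR}\ge1$, two simple strategies are optimal up to constants for generating a clean point: return an observation unchanged, or learn the simplex and sample from the estimate. The first reaches error $\varepsilon$ only when $\mathrm{SNR}\gtrsim K/\varepsilon$. Below that level, asking for one point instead of the whole simplex saves only a constant factor.

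We have not determined the constant at which the jump occurs, or the sharp rates for $\mathrm{SNR}<1$ or $\varepsilon<e^{-c\sqrt K}$. The matching learner uses the value of $\sigma$, and we make no claim about its running time. It would also be interesting to find the cost of generating a point whose noise is reduced but not removed.

## References

- R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.*, 2011.
- J. Anderson, N. Goyal, L. Rademacher. Efficient learning of simplices. *COLT*, 2013.
- B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.
- A. Bora, E. Price, A. Dimakis. AmbientGAN: generative models from lossy measurements. *ICLR*, 2018.
- G. Daras, Y. Cherapanamjeri, C. Daskalakis. How much is a noisy image worth? Data scaling laws for ambient diffusion. *ICLR*, 2025.
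- N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.
- S. Gupta, J. Lee, E. Price, P. Valiant. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.
- J. Li, Y. Guo, Z. Zeng. Scalable minimum-volume simplex estimation with non-asymptotic analysis. arXiv:2609.25576, 2026.
- G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 2019.
- P. Miłoś, R. Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. *Comm. Math. Phys.*, 2015.
- A. Najafi, S. Ilchi, A. H. Saberi, S. A. Motahari, B. H. Khalaj, H. R. Rabiee. On statistical learning of simplices: unmixing problem revisited. *Ann. Statist.*, 2021.
- C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.*, 1981.
- S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. *NeurIPS*, 2021.
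- T. Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. *Comm. Math. Phys.*, 2007.
- A. H. Saberi, A. Najafi, S. A. Motahari, B. H. Khalaj. Sample complexity bounds for learning high-dimensional simplices in noisy regimes. *ICML*, 2023.
- S. A. H. Saberi, A. Najafi, A. Motahari, B. Khalaj. Fundamental limits of learning high-dimensional simplices in noisy regimes. arXiv:2506.10101, 2025.

## Appendix A. Proofs for Statistical Sampling from Noisy Simplices

### A.1 The Class $\mathbb S(s,\kappa)$

Take $K\ge4$. Altitude $i$ equals $Nt_0/|\nabla T_i|$, so (a) implies
$$\sigma|\nabla T_i|\le2\kappa s. \tag{3}$$
Thus the noise in $T_i(y)$ has standard deviation at most $2\kappa s$. This statement does not depend on the coordinates.

*First family.* Whitened edges have length $\sqrt{2N(N+1)}$. Hence $\mathrm{SNR}\ge1/s$ forces the largest eigenvalue of $\mathrm{Cov}(S)$ to be at least $\sigma^2/(4s^2)$. If the condition number is at most $\kappa^2/4$, the smallest eigenvalue is at least $\sigma^2/(\kappa s)^2$. This gives (b). It also gives $|\nabla T_i|\le\kappa s/\sigma$, and hence (a).

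*Second family.* The smallest altitude is $K\,\mathrm{Vol}/A_{\max}\ge L_{\max}/(\underline\theta\bar\theta)$. So (a) and (3) hold with $\underline\theta\bar\theta$ in place of $\kappa$. Since
$$\mathrm{Cov}(S)^{-1}=\tfrac KN\textstyle\sum_i\nabla T_i\nabla T_i^\top,$$
the trace of $\sigma^2\mathrm{Cov}(S)^{-1}$ is at most $4Ks^2(\underline\theta\bar\theta)^2\le\kappa^2$. This gives (b).

### A.2 Proof of Theorem 1

*Part 1.* For a fixed vector $u$, the TV distance between $P_S$ and its translate by $u$ is
$$P_S(x+u\notin S)\le\textstyle\sum_iP_S\big(T_i\le|\langle\nabla T_i,u\rangle|\big)\le\sum_i|\langle\nabla T_i,u\rangle| .$$
Average over $u=\sigma g_1$ and use (3).

*Part 2.* Choose a small constant $c_2\le c_0$, and then put $\delta=c_3\varepsilon/K$ with $c_3$ small. The hypothesis gives $n\ge C'(K/\delta+Ks/\delta^2)$, with $C'$ as large as we wish. In particular, $\eta$ is an arbitrarily small multiple of $\min\{1,\delta/s\}$.

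For $k\ge1$, set
$$d_k=c_22^{-k},\qquad w_k=\max\{2^{-k},s/2\},\qquad m_k=\lceil C''Kw_k/d_k^2\rceil ,$$
and let $k_*$ be the first index with $d_{k_*}\le\delta$. For $k\le k_*$ we have
$$\min\{c_2,\delta/s\}\le d_k/w_k\le c_2 .$$

Lemma 2 supplies $d_1$-accurate vectors. Suppose that we have $d_k$-accurate vectors, and apply Lemma 3 with $w_k$ and $m_k$ fresh observations, shared by all facets. Choose $c_2$ small, then $C''$ large, then $C'$ large. Each of the three error terms in Lemma 3(1), including its constant, is then at most $d_k/6$. The new vectors are therefore $d_{k+1}$-accurate.

At stage $k_*$, Lemma 3(2) gives affine functions $f_i$ with
$$\|f_i-\alpha_iT_i\|_*\le C\delta,\qquad\alpha_i\in[1/2,2].$$
Return any round simplex, with centroid within $1$ of $\hat\mu$, that satisfies these inequalities for some labeling and some $\alpha_i\in[1/2,2]$. The true simplex qualifies. By Lemma 4, the TV error is $O(K\delta)\le\varepsilon/2$.

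The numbers $m_k$ grow geometrically, so their sum is $O(K/\delta+Ks/\delta^2)\le n/2$. Since $k_*=O(\log(K/\varepsilon))$, the total failure probability is at most $3e^{-c\sqrt K}+(Nk_*+3)e^{-K}$. This is at most $\varepsilon/2$ if the constant in the theorem's lower limit on $\varepsilon$ is small enough. ∎

### A.3 Proof of Lemmas

**Proof of Lemma 2.** Choose any round simplex $S'$ whose first three moments agree with the estimates within $\eta$. The true simplex qualifies. Put $\theta_i=\nabla T_i'$ and $\tilde\theta_i=\Gamma^{1/2}\theta_i$.

The Dirichlet moment formula gives, for any simplex in whitened form,
$$\mathbb E\langle e,\tilde x\rangle^3=\frac{2(K(K+2))^{3/2}}{N(N+1)(N+2)}\sum_k\langle e,\nu_k\rangle^3 .$$
The coefficient is $2+O(1/K)$, and the sum equals $1-K^{-2}$ at $e=\nu_i$. Comparing the moments of $S$ and $S'$ gives
$$|\tilde\theta_i|=1+O(\eta),\qquad \textstyle\sum_k\langle\tilde\theta_i,\nu_k\rangle^3\ge1-O(\eta+1/K).$$
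The last sum is at most $(N/K)|\tilde\theta_i|^2\max_k\langle\tilde\theta_i,\nu_k\rangle$. So $\tilde\theta_i$ lies within $O(\sqrt{\eta+1/K})$ of some $\nu_k$.

For $i\ne j$ we have $\langle\tilde\theta_i,\tilde\theta_j\rangle=O(\eta+1/K)$. Different indices therefore correspond to different facets. Finally, rescale each $\theta_i$ so that $\theta_i^\top\widehat\Gamma\theta_i=1$. ∎

**Proof of Lemma 3.** We drop the index $i$.

*Step 1: reweighting toward the true facet.* Let $P_w$ be $P_S$ reweighted by $e^{-T/w}$, and put $\mathcal Z_w=\mathbb E\,e^{-T/w}$. The density of $T$ is at most $1$ and is bounded below on $[0,1/2]$. Hence $\mathcal Z_w\asymp w$.

Under $P_w$, the variable $T$ is stochastically smaller than it is under $P_S$. It is also stochastically smaller than an exponential variable of mean $w$. The component of $\tilde x$ orthogonal to $\nu$ is $rF^\perp$. Here $F^\perp$ is independent of $r$, centered and log-concave, with covariance $(1+2/K)I$ on $\nu^\perp$.

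It follows that under $P_w$:

- the mean of $\tilde x$ is $-u_w\nu$, with $0\le u_w\le t_0$;
- the orthogonal component is uncorrelated with $T$ and has covariance $b_wI$, with $1\le b_w\le2$;
- every unit marginal of $\tilde x$ has sub-exponential norm $O(1)$.

The numbers $\mathcal Z_w,u_w,b_w$ depend only on $K$ and $w$.

*Step 2: reweighting toward the estimated facet.* Put $\beta=\langle\theta,\mu\rangle-\alpha t_0$. Then
$$\langle\theta,x\rangle-\beta=\alpha T+\langle a,\tilde x\rangle=T+w\zeta,\qquad \zeta:=\frac{(\alpha-1)T+\langle a,\tilde x\rangle}{w}. \tag{4}$$
Under $P_w$, the sub-exponential norm of $\zeta$ is $O(\eta+d/w)$, which is small when $c_0$ is small.

Let $\mu_\theta$ be the mean of $P_S$ reweighted by $e^{-\langle\theta,x\rangle/w}$. Expand $e^{-\zeta}=1-\zeta+O(\zeta^2e^{|\zeta|})$ and apply Hölder's inequality to each unit marginal. This gives
$$\log\mathbb E\,e^{-\langle\theta,x\rangle/w}=-\beta/w+\log\mathcal Z_w+O(\eta+d/w), \tag{5}$$
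$$\Gamma^{-1/2}(\mu_\theta-\mu)=-u_w\nu-(b_w/w)\,a+O(\eta+d^2/w^2). \tag{6}$$
The remainder in (6) is measured in Euclidean norm.

*Step 3: estimation.* Since $\theta=\alpha\nabla T+\Gamma^{-1/2}a$, inequality (3) gives $\theta^\top\Sigma\theta=O(s^2+d^2)=O(w^2)$. Put
$$W=\exp\Big(-\frac{\langle\theta,y\rangle}{w}-\frac{\theta^\top\Sigma\theta}{2w^2}\Big).$$
Gaussian integration gives
$$\mathbb EW=\mathbb E\,e^{-\langle\theta,x\rangle/w},\qquad \mathbb E[Wy]/\mathbb EW=\mu_\theta-\Sigma\theta/w .$$

Repeat Steps 1 and 2 with $w/2$ in place of $w$. This shows that
$$\mathbb EW^2/(\mathbb EW)^2=O(\mathcal Z_{w/2}/\mathcal Z_w^2)=O(1/w).$$
It also shows that unit marginals of $y-\hat\mu$ have second moment $O(1)$ under the law reweighted by $W^2$. For the noise part, we use that its mean under this law is $-2\Sigma\theta/w$, which has norm $O(1)$.

Hence the vector $W\cdot(1,y-\hat\mu)$ has second moment $O((\mathbb EW)^2/w)$ in every unit direction. Fact B now estimates $\log\mathbb EW$ and $\mu_\theta$ within $O(\xi)$, where $\xi=\sqrt{K/(mw)}$. Call the latter estimate $\hat\mu_\theta$.

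*Step 4: the update.* Solving (5) for $\beta$ gives an estimate with error $O(d+w\eta+w\xi)$. Together with (4), this proves part 2.

For part 1, put
$$\theta^+=\theta+(w/b_w)\,\widehat\Gamma^{-1}(\hat\mu_\theta-\hat\mu).$$
By (6), the terms containing $a$ cancel:
$$\Gamma^{1/2}\theta^+=(\alpha-wu_w/b_w)\,\nu+O(d^2/w+w\eta+w\xi).$$
The coefficient of $\nu$ is at least $\alpha-t_0/2\ge1/3$. Normalizing $\theta^+$ completes the proof. ∎

**Proof of Lemma 4.** We may assume that $\delta$ is small. Put $f=\alpha_iT_i-\alpha_i'T_i'$. If $x\in S$ and $T_i'(x)<0$, then $T_i(x)\le2|f(x)|$.

In polar form, $f(x)=rf(F)+(1-r)f(p)$. Since $|f(p)|=O(N\delta)$ and $1-r=T_i/(Nt_0)$,
$$|f(x)|\le|f(F)|+O(\delta)\,T_i(x).$$
Hence $T_i(x)\le4|f(F)|$. Now $T_i$ is independent of $F$ and has density at most $1$. So this event has probability at most $4\,\mathbb E|f(F)|=O(\delta)$.

Summing over $i$ gives $P_S(x\notin S')=O(K\delta)$. The same bound holds with $S$ and $S'$ exchanged. The TV distance between two uniform distributions is the larger of these two probabilities. ∎

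## Appendix B. Proofs for Non-asymptotic Impossibility Results

All constants in this appendix are absolute, and $K$ is large. We write $|\cdot|$ for the standard norm on $\mathbb H$, and $\|\cdot\|$ for the Euclidean norm of the original space, carried over to $\mathbb H$. The noise density is $\varphi(u)\propto\exp(-\|u\|^2/(2\sigma^2))$. Put
$$D=L_{\max}(S_0),\qquad \gamma=D/\sigma=K/s .$$

### B.1 The Neighborhood

**Lemma 9.** *Let $\|A\|_{\rm op}\le1/(100\sqrt N)$. Then $S_A$ is a simplex with barycentric coordinates $\lambda_i\ell_i/N$, for some $\lambda_i\in[0.98,1.02]$. Moreover:*

1. *$\frac12\mathrm{Cov}(S_0)\preceq\mathrm{Cov}(S_A)\preceq2\,\mathrm{Cov}(S_0)$.*
2. *Every $x\in S_A$ has $|x|\le2N$. If $F$ is uniform on a facet, then $\mathbb E\langle v,F\rangle^2\le C|v|^2$ for all $v\in\mathbb H$.*
3. *The diameter of $S_A$ in the norm $\|\cdot\|$ is at most $2D$.*
4. *A uniform point of $S_A$ satisfies $|x|^2\ge N/2$ with probability at least $1-e^{-cK}$.*

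**Proof.** Solve $b+A^\top b=-A^\top\mathbf 1$ for $b\in\mathbb H$. Then $|b|\le0.02$. The vector $\lambda=\mathbf 1+b$ is orthogonal to $(I+A)\mathbb H$, so $\sum_i\lambda_i\ell_i\equiv N$. Consider the affine map of $\mathbb H$ given by
$$\Phi(x)=(\lambda_i\ell_i(x)-1)_i=b+\mathrm{diag}(\lambda)(I+A)x .$$
Its linear part is within $0.04$ of the identity, and it maps $S_A$ onto $S_0$. This proves the first assertion.

The simplex $S_0$ has covariance $\frac N{N+1}I$ and lies in the ball of radius $N$. Each of its facets has centroid of norm at most $2$ and covariance at most $2I$. Applying $\Phi^{-1}$ gives parts 1 and 2.

Every $u\in\mathbb H$ equals $|u|_1/(2N)$ times a difference of two points of $S_0$. Hence $\|u\|\le D|u|_1/(2N)$. For $x,x'\in S_A$ we have $x-x'=\ell(x)-\ell(x')-A(x-x')$, so
$$|x-x'|_1\le 2N/0.98+4N/100\le4N .$$
This proves part 3.

For uniform $x$, the vector $\Phi(x)+\mathbf 1$ has the law of $(E_i/\bar E)_i$, where the $E_i$ are independent standard exponentials and $\bar E$ is their average. Except with probability $e^{-cK}$, we have $\bar E\le1.01$ and $\sum_iE_i^2\ge1.9N$. On that event, $|\Phi(x)|^2=\sum_iE_i^2/\bar E^2-N\ge0.86N$. This gives part 4. ∎

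### B.2 Proof of Proposition 6

Note that $h\le c_1s$, because $n\ge K/s$.

**Step 1: the good event.** For each facet $i$, write the latent points in polar form about the opposite vertex, with radii $r_{ij}$ and feet $F_{ij}$. Let
$$J_i=\{j:r_{ij}>1-1/\gamma\}.$$
These are the latent points near facet $i$. Let $\mathcal G$ be the event on which the following hold.

- (G1) $\|A\|_{\rm op}\le3/(400\sqrt N)$.
- (G2) $\|y_j-x_j\|\le K\sigma$ for all $j$.
- (G3) $|F_{ij}|\le C\sqrt N$ for all $i,j$.
- (G4) $\sum_{j\in J_i}\langle v,F_{ij}\rangle^2\le Cns|v|^2$ for all $i$ and all $v\in\mathbb H$.

By Gaussian concentration, (G1) fails with probability at most $e^{-N/2}$, and (G2) fails with probability at most $ne^{-K^2/8}$.

Now condition on $A$. Each $j$ belongs to $J_i$ independently, with probability $1-(1-s/K)^K\le s$. Since $ns\ge K$, we have $|J_i|\le2ns$ except with probability $e^{-K/3}$.

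The feet are independent of the radii and are uniform on a convex body of dimension $K-1$. Add independent copies to the feet indexed by $J_i$ until there are $\lceil2ns\rceil$ of them. Fact A, applied after centering, and Lemma 9(2) give (G4). Applying the same argument to one foot and $K$ extra copies gives (G3).

A union bound yields $\mathbb P(\mathcal G^c)\le CNn\,e^{-c\sqrt K}$. This is at most $e^{-4c_*\sqrt K}$ if $c_*$ is small enough.

**Step 2: a tilt determined by the output.** Let $\Omega_i$ be the part of the event in (2) on which $\ell_i(Z)<h$. The left side of (2) is $(\sum_i\mathbb P(\Omega_i))^2$.

Fix $i$ and a point $(A,x_{1:n},y_{1:n},z)$ of $\Omega_i$. Let $p$ be the vertex opposite facet $i$, and put $L=\ell_i(p)=N/\lambda_i$. The vertex $p$ solves $\ell_k=0$ for all $k\ne i$, so it does not depend on the row $a_i$. Let $z^\perp$ be the component of $z$ orthogonal to $p$, and set
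$$v=h\,z^\perp/|z^\perp|^2 .$$
Then $\langle v,z\rangle=h$ and $\langle v,p\rangle=0$, and $v$ does not depend on $a_i$.

To bound $|v|$, write $p=Le_i-\mathbf 1-Ap$. This gives $|p|\ge N/2$ and $\langle z,p\rangle=Lz_i-\langle z,Ap\rangle$. Since $0\le\ell_i(z)<h\le1$, we have $|z_i|\le1+|z|/(100\sqrt N)$. Therefore
$$|\langle z,p\rangle|/|p|\le4+|z|/\sqrt N\le|z|/2 ,$$
where the last step uses $|z|^2\ge N/2$ and large $N$. It follows that $|z^\perp|^2\ge N/4$, and so
$$|v|\le2h/\sqrt N. \tag{7}$$

Let $A^\pm$ be obtained from $A$ by replacing $a_i$ with $a_i\pm v$. By (G1) and (7), both lie in the support of the prior when $c_1$ is small. Passing to $A^\pm$ changes $\ell_i(z)$ by $\pm h$ and leaves every other $\ell_k(z)$ unchanged.

**Step 3: moving the latent points.** For a point $F$ of facet $i$, put $t=t(F)=\langle v,F\rangle/L$. By Lemma 9(2) and (7), $|t|\le1/2$.

On the ray $p+r(F-p)$, the new $i$th constraint is $L(1-r\pm rt)\ge0$, and the other constraints hold for all $r\ge0$. So the ray leaves $S_{A^\pm}$ at
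$$R_\pm=1/(1\mp t).$$

Put $\psi(r)=(1-\gamma(1-r))_+$, which satisfies $0\le\psi(r)\le r$ on $[0,1]$. Move each latent point $x_j$ along its ray by the map
$$r\longmapsto r_\pm=r+(R_\pm-1)\psi(r),$$
and call the result $x_j^\pm$. Only the points indexed by $J_i$ move.

Write $t_j=t(F_{ij})$. By (G3), (7) and $h\le c_1s$, every $j$ satisfies $\gamma|t_j|\le1/2$ when $c_1$ is small. On such a ray, $r\mapsto r_\pm$ is an increasing bijection from $[0,1]$ to $[0,R_\pm]$. In particular, $x_j^\pm\in S_{A^\pm}$ for every $j$.

We have defined two maps on $\Omega_i$:
$$\Psi_\pm(A,x,y,z)=(A^\pm,x^\pm,y,z).$$
They are injective. Indeed, $z$ and the unchanged rows determine $v$. This determines $A$, and then the radial maps can be inverted.

For fixed $(y,z)$, these maps are piecewise smooth. The map $A\mapsto A^\pm$ is a shear of determinant $1$, and the full derivative is block triangular. The volume element in polar form is proportional to $r^{K-1}dr\,dF$. Hence the Jacobians are
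$$\mathcal J_\pm=\prod_{j\in J_i}(r_{j,\pm}/r_j)^{K-1}\big(1+\gamma(R_{j,\pm}-1)\big).$$

**Step 4: first-order terms cancel.** The joint density of $(A,x,y)$ is
$$q=\pi(A)\prod_{j=1}^n\frac{\mathbf 1\{x_j\in S_A\}\,\varphi(y_j-x_j)}{\mathrm{Vol}(S_A)},$$
where $\pi$ is the prior density. We claim that on $\Omega_i$,
$$(q\circ\Psi_+)\mathcal J_+\cdot(q\circ\Psi_-)\mathcal J_-\ \ge\ \tfrac12q^2. \tag{8}$$
There are four factors to compare.

*The prior.* We have
$$\pi(A^+)\pi(A^-)/\pi(A)^2=\exp(-|v|^2/\tau^2)\ge\exp(-CN^2|v|^2).$$

*The volumes.* Let $p_k$, $k\ne i$, be the other vertices. The edge from $p$ to $p_k$ is rescaled by $1/(1\mp t(p_k))$. Hence
$$\frac{\mathrm{Vol}(S_A)^2}{\mathrm{Vol}(S_{A^+})\mathrm{Vol}(S_{A^-})}=\prod_{k\ne i}\big(1-t(p_k)^2\big)\ge\exp\Big(-2\sum_{k\ne i}t(p_k)^2\Big).$$
The Dirichlet second-moment formula gives $\sum_{k\ne i}\langle v,p_k\rangle^2\le KN\,\mathbb E\langle v,F\rangle^2$. By Lemma 9(2), the $n$ volume factors together contribute at least $\exp(-Cn|v|^2)$.

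*The Jacobians.* For every real $u$,
$$\big(1+u(R_+-1)\big)\big(1+u(R_--1)\big)=\frac{1-(u-1)^2t^2}{1-t^2}.$$
Taking $u=\psi(r)/r\in[0,1]$ shows that $r_+r_-\ge r^2$. Taking $u=\gamma$ gives a value of at least $1-\gamma^2t^2\ge e^{-2\gamma^2t^2}$. Therefore
$$\mathcal J_+\mathcal J_-\ge\exp\Big(-2\gamma^2\sum_{j\in J_i}t_j^2\Big).$$

*The noise.* For $j\in J_i$, the displacements are $\Delta_\pm=(R_\pm-1)\psi(r)(F-p)$. We have $|R_\pm-1|\le2|t|$ and $R_++R_--2=2t^2/(1-t^2)$. By Lemma 9(3),
$$\|\Delta_\pm\|\le4D|t|,\qquad\|\Delta_++\Delta_-\|\le8Dt^2 .$$
Using (G2) and $K\le\gamma$, we obtain
$$\begin{aligned}
\log\frac{\varphi(y_j-x_j^+)\varphi(y_j-x_j^-)}{\varphi(y_j-x_j)^2}
&\ge-\frac{\|\Delta_+\|^2+\|\Delta_-\|^2}{2\sigma^2}-\frac{\|y_j-x_j\|\,\|\Delta_++\Delta_-\|}{\sigma^2}\\
&\ge-24\gamma^2t_j^2 .
\end{aligned}$$

Condition (G4) holds for all directions at once, so it applies to our $v$, although $v$ depends on the data. It gives $\gamma^2\sum_{j\in J_i}t_j^2\le Cn|v|^2/s$. Multiply the four estimates and use (7) and $s\le1$. The left side of (8) is then at least
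$$q^2\exp\Big(-C\Big(\frac{nh^2}{Ks}+Kh^2\Big)\Big)\ge q^2e^{-2Cc_1^2}.$$
This proves (8) for small $c_1$.

**Step 5: summation.** The sampler sees only $y$, and $\Psi_\pm$ fix both $y$ and $z$. So the conditional law of $z$ given $y$ enters all three configurations as the same factor.

Take square roots in (8) and integrate over $\Omega_i$. The Cauchy–Schwarz inequality and a change of variables give
$$\mathbb P(\Omega_i)\le\sqrt{2\,\mathbb P(\Psi_-\Omega_i)\,\mathbb P(\Psi_+\Omega_i)} .$$

On $\Psi_-\Omega_i$, the output violates constraint $i$ and no other. These sets are therefore disjoint, and
$$\textstyle\sum_i\mathbb P(\Psi_-\Omega_i)\le\mathbb P(Z\notin S_A).$$

On $\Psi_+\Omega_i$, we have $\ell_i(Z)\in[h,2h)$, and the count $Q_{2h}\le B$ is unchanged. A configuration thus belongs to at most $B$ of these sets, and
$$\textstyle\sum_i\mathbb P(\Psi_+\Omega_i)\le B\,\mathbb P(Q_{2h}\ge1).$$
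Summing over $i$ and applying Cauchy–Schwarz once more gives (2). ∎

### B.3 Proof of Theorem 5

Take the constant $c$ in the hypothesis to be at most $c_*$. A sampler may ignore observations, so we may replace $n$ by $\max\{n,\lceil K/s\rceil\}$. This lowers $\rho$ by at most a factor $\sqrt2$. Proposition 6 then applies, and
$$Nh_0\asymp\min\{\rho,\sqrt K\}.$$

Suppose the sampler has error at most $\varepsilon$ on $\mathcal N(S_0)$. Any event involving only $(A,Z)$ then has probability within $\varepsilon$ of its value in the *ideal experiment*, in which $Z$ is uniform on $S_A$. In particular, $\mathbb P(Z\notin S_A)\le\varepsilon$.

Fix $h\le h_0$ and put $M=Nh$. In the ideal experiment, given $A$, for $i\ne k$ and small $u\geq 0$,
$$\mathbb P(\ell_i\ge u)=\Big(1-\frac{\lambda_iu}N\Big)^K,\qquad\mathbb P(\ell_i\ge u,\ \ell_k\ge u)=\Big(1-\frac{(\lambda_i+\lambda_k)u}N\Big)^K .$$
The events $\{\ell_i<u\}$ are therefore pairwise negatively correlated. Consequently,
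$$\mathbb EQ_h\ge M/2,\qquad\mathbb EQ_{2h}\le3M,\qquad\mathbb E[Q_{2h}(Q_{2h}-1)]\le9M^2, \tag{9}$$
and each count has variance at most its mean.

Let $\delta$ be the sum of $\mathbb P(\mathcal G^c)$ and the failure probability in Lemma 9(4). Then $\delta\le2e^{-4c_*\sqrt K}$.

*The first bound.* Take $h=\min\{h_0,1/(36N)\}$ and $B=1$. Then $M\asymp\min\{\rho,1\}$, and $\delta\le M/100$ for large $K$. By (9), the ideal probability of $\{Q_h=Q_{2h}=1\}$ is at least
$$\mathbb EQ_h-\mathbb E[Q_{2h}(Q_{2h}-1)]\ge M/2-9M^2\ge M/4 .$$
Inequality (2) now gives
$$(M/4-\varepsilon-\delta)_+^2\le2\varepsilon(3M+\varepsilon).$$
This fails if $\varepsilon\le M/200$. Hence $\varepsilon\ge c\min\{\rho,1\}$.

*The second bound.* Take $h=h_0$. If $M<1$, the claim is vacuous for large $C$. Otherwise take $B=6M$. By (9) and Chebyshev's inequality, the ideal probability of $\{Q_h\ge M/4,\ Q_{2h}\le6M\}$ is at least $1-9/M$. Inequality (2) gives
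$$\frac M4\Big(1-\varepsilon-\frac9M-\delta\Big)\le\sqrt{12M}.$$
Since $M=O(\sqrt K)$, the term $\delta$ is negligible. Thus $\varepsilon\ge1-C/\sqrt M$. ∎

### B.4 Proof of Corollaries 7 and 8

Let $S_0$ be regular with diameter $2K\sigma/s$, so that $1/\mathrm{SNR}(S_0)=s/2$. By Lemma 9(1), each member of $\mathcal N(S_0)$ is the image of $S_0$ under an affine map with singular values in $[2^{-1/2},2^{1/2}]$. Its SNR therefore lies in $[1/s,4/s]$, and its covariance has condition number at most $4$. Hence it belongs to $\mathbb S(s,4)$.

For a regular simplex, the diameter, the altitude and $K\,\mathrm{Vol}^{1/K}$ are comparable up to absolute constants. The same then holds throughout $\mathcal N(S_0)$, so its members are isoperimetric with absolute constants. Thus Theorem 5 applies within each class named in the corollaries, with $\rho$ changed by at most a factor $2$.

For Corollary 7, this gives the lower bound on the minimax error. For the upper bound, use Theorem 1(1) when $n\le K/s$. When $n>K/s$, use Theorem 1(2) and the inequality $K^2/n\le\sqrt{K^3s/n}$.

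Part 1 of the corollary is Theorem 1(1). For part 2, suppose that $s\ge C\varepsilon/K$ and $n\le c'K^3s/\varepsilon^2$, with $C$ large and $c'$ small. Then $\rho$ is at least a large multiple of $\varepsilon$, so every sampler has worst-case error above $\varepsilon$. Conversely, $K^2/\varepsilon\le K^3s/\varepsilon^2$ in this range. Theorem 1(2) therefore gives a learner, and hence a sampler, with $O(K^3s/\varepsilon^2)$ observations. The isoperimetric case follows from Appendix A.1.

In Corollary 8, we have $s\asymp K^{-a}$ and $n=o(K^{3-a})$, so $\rho\to\infty$. The second bound of Theorem 5 then tends to $1$. ∎
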